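# On local and global solutions of sliced Wasserstein GANs: principal component analysis without Gaussian data

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Wasserstein generative adversarial network (WGAN) with a linear generator performs principal component analysis (PCA) when the data are Gaussian. For high-dimensional non-Gaussian data, earlier work shows that a linear generator makes the sliced WGAN loss tend to zero, but does not identify the optimal generator. We identify it for every latent dimension $r$, under moment conditions that require no independence, density or concentration of the norm. Up to a vanishing error in operator norm, every local minimizer is the $r$-PCA of an explicit scatter matrix, with the discarded variance shared equally among the retained directions. If this matrix has an eigengap, every local minimizer is a global minimizer and the learned distribution is unique. When the norm of the data concentrates, the scatter matrix is asymptotically the covariance. In that case, an arbitrary non-linear generator with output in an $r$-dimensional subspace gains almost nothing, and its optimal output is close to a Gaussian on a nearly principal subspace. The classical WGAN with a linear generator can miss the principal component on the same data.

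## I. Introduction

A WGAN fits a generator by minimizing a Wasserstein distance to the data distribution [2]. The sliced WGAN uses an average of one-dimensional Wasserstein distances instead, which can be evaluated by sorting [3]. Two basic questions arise for either loss. Which distribution does a generator of limited size learn? Can its training stop at a bad local minimum?

Answers are known in the linear-quadratic-Gaussian (LQG) setting. Feizi *et al.* [4] showed that the optimal linear generator with latent dimension $r$ is the $r$-PCA solution. Regularized versions were solved in [5], and the critical points of the Bures–Wasserstein loss were described in [6]. A moment-matching relaxation also leads to PCA [7]. In each case the objective depends on the data only through two moments.

Huang *et al.* [1] asked for the solution beyond the LQG setting. They solved the one-dimensional problem. In high dimension, building on [8], [9], they showed that an isotropic linear generator with $r=d$ has sliced loss tending to zero. A vanishing loss does not determine the optimizer, however. For data with independent coordinates, any Gaussian with the correct mean, the correct total variance and a large effective rank has this property.

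In this paper we determine the optimizer. After formulating the problem in Sec. II, we give three results in Sec. III.

1. Every local minimizer of the sliced WGAN with a linear generator is close to a closed-form PCA solution, uniformly over $1\le r\le d$ (Theorem 1).
2. Under an eigengap there are no spurious local minima (Theorem 2). This conclusion is exact. For comparison, the sliced loss over general measures has spurious critical points [10], some of them stable [11].
3. For data with concentrated norm, the same solution is nearly optimal among all non-linear generators whose last hidden layer has width $r$ (Theorem 3).

The Gaussian approximation of random projections goes back to Sudakov [12], and second-order versions appear in [13], [14]. Such results control values of the loss, and we use one for Theorem 3. Local minima require information about derivatives. We obtain it by observing that the gradient of the one-dimensional transport problem is a rank statistic with normal scores. In Sec. IV we linearize this statistic in the manner of Chernoff–Savage [15] and Hájek [16]. Independence of the observations is replaced by an expansion for several data points sharing one projection, an idea related to that of Hall and Li [17].

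We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ and $\|\cdot\|_F$ for the operator and Frobenius norms, and $\|\cdot\|_m$ for the $L^m$ norm. Matrix $O(\cdot)$ terms are in operator norm. The compression of a symmetric matrix $A$ to a subspace $U$ is $A_U$, and $\lambda_i(A)$ is the $i$-th largest eigenvalue. The standard normal density and distribution function are $\varphi$ and $\Phi$. Throughout, $g\sim\mathcal N(0,I_d)$, $g_w=\langle g,w\rangle$, and $\partial_w$ is the derivative in direction $w$.

## II. Problem Formulation

Let $X\sim\mu$ be the data in $\mathbb R^d$, independent of $g$, and let $\mu_g$ be the law of $\langle g,X\rangle$ given $g$. The sliced loss is
$$\mathcal D(\mu,\nu)=\mathbb E\,W_2^2(\mu_g,\nu_g).\tag{1}$$
By homogeneity, this is $d$ times the squared sliced distance of [1]. A bias in the generator only serves to match the mean, and the problem is scale equivariant. We therefore assume $\mathbb EX=0$ and $\mathbb E|X|^2=1$. The population sliced WGAN with a linear generator minimizes
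$$\mathcal L_r(\Theta)=\mathcal D\big(\mu,\mathcal N(0,\Theta\Theta^T)\big),\qquad \Theta\in\mathbb R^{d\times r}.\tag{2}$$

Put $K=\mathbb E XX^T$, $R=|X|$ and $\hat X=X/R$. Fix $p\in(2,3]$ and $\kappa\ge1$.

**Assumption 1.** We have $R>0$ almost surely, $\mathbb ER\ge1/\kappa$, and for every unit vector $u$,
$$\|\langle u,X\rangle\|_p\le\sqrt\delta,\qquad \|\langle u,\hat X\rangle\|_p\le\sqrt\delta.\tag{3}$$

Thus $K\preceq\delta I$, and $1/\delta$ plays the role of an effective dimension. Assumption 1 is in force throughout. The next assumption is used only where stated.

**Assumption 2.** $\|R-1\|_p\le\kappa\sqrt\delta$.

Under Assumption 2, Markov's inequality gives the second bound in (3) from the first, after $\delta$ is enlarged by a constant factor. By [20], both assumptions hold with $\delta\asymp\|K\|$ for linear images of independent, standardized, continuous variables with bounded $2p$-th moments. This covers the Laplace and autoregressive models simulated in [1], provided the Student noise has more than four degrees of freedom. Assumption 1 also allows mixtures with different radii and finitely supported distributions.

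Constants $c,C>0$ depend only on $(p,\kappa)$, and **we assume that $\delta$ is below a threshold depending only on $(p,\kappa)$**. Set
$$\theta=\tfrac12-\tfrac1p,\qquad \varepsilon=\delta^{\theta^2/10}.$$

We now define the scatter matrix. Let $Y=Rz$, where $z$ is standard normal and independent of $X$. Let $F$ and $f$ be the distribution function and density of $Y$, and let $T=\Phi^{-1}\circ F$. Define
$$\ell=\mathbb E[YT(Y)],\qquad M^\circ=\mathbb E\big[T'(Y)\operatorname{Cov}(X\mid Y)\big],\qquad M=\ell M^\circ.\tag{4}$$
The number $\ell$ is the optimal one-dimensional slope of [1, Corollary 1] for the data $Y$. Rearrangement and Cauchy–Schwarz give $1/\kappa\le\mathbb E[Yz]\le\ell\le1$. With $\lambda_i=\lambda_i(M)$ and $a\sim\mathcal N(0,I_r)$, put
$$\tau_r=\frac1r\sum_{i>r}\lambda_i,\qquad b_r=\frac{(\mathbb E|a|)^2}{r}=\frac{2\,\Gamma(\frac{r+1}2)^2}{r\,\Gamma(\frac r2)^2}.\tag{5}$$
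We have $\max(2/\pi,\,1-1/r)\le b_r\le1$.

Finally, for fixed $g$ let $L(g)$ be the maximum of $\mathbb E[\langle g,X\rangle Z]$ over couplings of $X$ with $Z\sim\mathcal N(0,1)$. This function is nonnegative, convex and $\sqrt\delta$-Lipschitz. With $S=\Theta\Theta^T$ and $\sigma_S(g)=(g^TSg)^{1/2}$, expanding the square in (1) gives
$$\mathcal L_r(\Theta)=1+\operatorname{tr}S-2\,\mathbb E[L\sigma_S].\tag{6}$$

**Table I. Comparison with earlier results**

| Result | Loss | Data | Generator | Conclusion |
|---|---|---|---|---|
| [4] | classical | Gaussian | linear, any $r$ | the optimizer is PCA |
| [1] | sliced | weakly dependent | linear, $r=d$ | the loss tends to zero |
| Theorems 1, 2 | sliced | Assumption 1 | linear, any $r$ | all local minimizers identified |
| Theorem 3 | sliced | Assumptions 1, 2 | non-linear, any $r$ | global minimizers identified |

## III. Main Results

### A. Local and global solutions with linear generators

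**Theorem 1.** *Let $1\le r\le d$ and let $\Theta$ be any local minimizer of $\mathcal L_r$. There are a symmetric matrix $M'$ with $\|M'-M\|\le C\varepsilon\delta$ and an orthogonal projection $P$ onto the span of $r$ leading eigenvectors of $M'$ such that $P\Theta=\Theta$ and*
$$\big\|\Theta\Theta^T-b_r\,P(M+\tau_rI)P\big\|\le C\varepsilon\Big(\delta+\frac1r\Big).\tag{7}$$

When $\lambda_1\asymp\delta$, as in the examples above, both errors are $O(\varepsilon)$ relative to the matrices being approximated. The generator therefore assigns variance about $b_r(\lambda_i+\tau_r)$ to the $i$-th principal direction. For $r=d$ and $M=I/d$, this is the generator proposed in [1].

**Theorem 2.** *There is a constant $C_1$ with the following property. If $r<d$ and*
$$\lambda_r-\lambda_{r+1}\ge C_1\varepsilon^{1/3}\delta,\tag{8}$$
*then all local minimizers of $\mathcal L_r$ have the same matrix $\Theta\Theta^T$. In particular, every local minimizer is global.*

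The matrix $M$ reduces to the covariance when the norm concentrates, at any rate.

**Corollary 1.** *If $t=\|R-1\|_2\le1/2$, then $\|M-K\|\le C\delta t^\theta$. Under Assumption 2, Theorems 1 and 2 hold with $K$ in place of $M$.*

The corollary is proved in Appendix A. Both theorems rest on the following proposition, which says that $\nabla L$ is almost linear in every direction.

**Proposition 1.** *There is $q=q(p)\ge2$ such that:*

*(a) $0\preceq M^\circ\preceq C\delta I$ and $\operatorname{tr}M=\ell^2+O(\varepsilon)$.*

*(b) $\|L-\ell\|_m\le C_m\varepsilon$ for every $m<\infty$.*

*(c) With $\Delta_w(g)=\langle w,\nabla L(g)-M^\circ g\rangle$, every $w\in\mathbb R^d$ and every function $h$ of $g$ satisfy*
$$|\mathbb E[\Delta_wh]|\le C\varepsilon\delta\,|w|\,\|h\|_q.\tag{9}$$

To deduce Theorem 1, we write the optimality conditions so that they involve only one derivative of $L$. The first-order condition then makes the range of $\Theta$ almost invariant under $M$, and the second-order condition forces it to contain the leading directions. For Theorem 2, we show that the loss is strictly convex along a curve joining any two distinct local solutions.

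**Remark 1.** If $X$ is symmetric, then $M=\ell\,\mathbb E[w(R)XX^T]$, where $w(R)=\mathbb E[zT(Rz)\mid R]/R$. This is a radially weighted covariance of the kind used in robust statistics [22]. Here the loss selects the weight. For example, if $R$ takes two widely separated values with equal probability, the inner shell receives a much larger weight.

**Remark 2.** The classical WGAN does not satisfy Theorem 1. For $r=1$ its loss is $1+|\Theta|^2-2L(\Theta)$, so the optimal direction maximizes $L$ on the unit sphere. Take $X$ proportional to $(\sqrt\lambda\,\eta,N_2,\dots,N_d)$ with $\lambda>1$, where the coordinates are independent, $\eta$ is a uniform sign and the $N_i$ are standard normal. Use the coupling $\eta=\operatorname{sign}Z$ and $N_2=\eta\,\Phi^{-1}(2\Phi(|Z|)-1)$, for which $\mathbb E[N_2Z]>0$. It gives
$$L(e_1\cos t+e_2\sin t)\ge L(e_1)(\cos t+c_\lambda\sin t),$$
with $c_\lambda>0$ independent of $d$. Hence the principal direction $e_1$ is not even locally optimal.

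### B. Global solutions with non-linear generators

A network with a linear output layer and a last hidden layer of width $r$ generates a law supported on a subspace of dimension $r$. We allow every such law. In this subsection $\lambda_i$ and $\tau_r$ are computed from $K$, and $U^*$ is spanned by $r$ leading eigenvectors of $K$. For a subspace $U$ of dimension $r$, let $\nu_U$ be the centered Gaussian on $U$ with covariance
$$b_r\Big(K_U+\frac{1-\operatorname{tr}K_U}{r}I\Big).$$

**Theorem 3.** *Suppose that Assumption 2 holds. For every $1\le r\le d$, every subspace $U$ of dimension $r$, and every law $\nu$ on $U$ with finite second moment,*
$$\mathcal D(\mu,\nu)\ge\mathcal D(\mu,\nu_{U^*})+\frac12\mathcal D(\nu,\nu_U)+\frac14\sum_{i=1}^r(\lambda_i+\tau_r)\big(\lambda_i-\lambda_i(K_U)\big)-C\varepsilon\delta.\tag{10}$$

The deficits $\lambda_i-\lambda_i(K_U)$ are nonnegative by interlacing, and the weights $\lambda_i+\tau_r$ sum to one. Thus non-linearity improves on the linear solution $\nu_{U^*}$ by at most $C\varepsilon\delta$. Any generator that does at least as well is within $C\varepsilon\delta$ of a Gaussian in the loss $\mathcal D$, and its average eigenvalue deficit is $o(\delta)$.

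**Remark 3.** The scale $\delta$ separates generators that are all asymptotically optimal in the sense of [1]. Under Assumption 2, the proof of Theorem 3 with $U=\mathbb R^d$ shows that every isotropic Gaussian has loss at least $\frac12\|K-I/d\|_F^2-C\varepsilon\delta$. For autoregressive data this is of order $\delta$, whereas $\mathcal N(0,K)$ has loss $O(\varepsilon^2\delta)$. The isotropic generator is then suboptimal by an unbounded factor.

## IV. The Proofs

We use Gaussian concentration, the Gaussian Poincaré inequality and the equivalence of moments of Gaussian polynomials without further comment. Auxiliary symbols are local to each subsection.

### A. Proof for Proposition 1

Take $z=\langle g,\hat X\rangle$, which is standard normal and independent of $X$. Then $Y=\langle g,X\rangle$, the variable $W=F(Y)$ is uniform, and $V=T(Y)$ is standard normal. Fix a unit vector $u$ and put
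$$\xi=\langle u,X\rangle/\sqrt\delta,\qquad \hat\xi=\xi/R.$$
Both have $L^p$ norm at most one.

Subscripts denote independent copies of $X$ that share the same $g$. Let $\rho_{ij}=\langle\hat X_i,\hat X_j\rangle$. By (3), for $i\ne j$ and any scalar random variable $A$,
$$\mathbb E\big[|\rho_{ij}|^p\mid X_i\big]\le\delta^{p/2},\qquad \mathbb E[\rho_{ij}^2\mid X_i]\le\delta,\qquad |\mathbb E[A\hat X]|^2\le\delta\,\mathbb EA^2.\tag{11}$$
Let $H_k$ be the orthonormal Hermite polynomials.

**Lemma 1.** *Let $h(X,z)=\sum_ka_k(X)H_k(z)$ be square integrable. Then $\mathbb E[h\mid g]=\sum_kh_k$, where the $h_k$ are orthogonal, $h_0=\mathbb Ea_0$ and $h_1=\langle g,\mathbb E[a_1\hat X]\rangle$. Moreover, $\mathbb Eh_k^2\le\delta\,\mathbb Ea_k^2$ for $k=1,2$, and $\mathbb Eh_k^2\le\delta^{p/2}\mathbb Ea_k^2$ for $k\ge3$.*

*Proof.* Put $h_k=\mathbb E[a_k(X)H_k(z)\mid g]$. Mehler's formula gives orthogonality and
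$$\mathbb Eh_k^2=\mathbb E[a_k(X_1)a_k(X_2)\rho_{12}^k]\le\mathbb E[a_k(X_1)^2|\rho_{12}|^k].$$
Apply (11), using its last bound for $k=1$. ∎

**Lemma 2.** *Fix $X_1,\dots,X_m$ with $m\le4$, and let $\zeta\sim\mathcal N(0,I_m)$. For bounded Borel $h$,*
$$\mathbb E_g\,h(z_1,\dots,z_m)=\mathbb E_\zeta\Big[h(\zeta)\Big(1+\sum_{i<j}\rho_{ij}\zeta_i\zeta_j+P_2\Big)\Big]+O\Big(\|h\|_\infty\max_{i<j}|\rho_{ij}|^p\Big).$$
*Here $P_2$ is a linear combination, with absolute coefficients, of the terms $\rho_{ij}\rho_{kl}\prod_sH_{n_s}(\zeta_s)$, where $i<j$, $k<l$, and $n_s$ counts the occurrences of $s$ in $(i,j,k,l)$.*

*Proof.* The density of $(z_1,\dots,z_m)$ satisfies $\partial/\partial\rho_{ij}=\partial_i\partial_j$. When $\max|\rho_{ij}|\le1/10$, its third derivatives in $\rho$ are bounded in $L^1(\mathbb R^m)$. Taylor's formula and $p\le3$ then give the claim. Otherwise the error term dominates all the other terms. ∎

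We call the law obtained by replacing $z_i$ with $\zeta_i$ the *independent model*.

We also use the inequality $W_2(\nu,\nu')\le2\|\nu-\nu'\|_{\dot H^{-1}(\nu')}$ of [18, Theorem 1]. Suppose that $A,B$ are real random variables with distribution functions $F_A,F_B$, and that $B$ has density $f_B>0$. Clipping both variables to $[-b,b]$ and applying this inequality gives
$$W_2^2(A,B)\le12\int_{-b}^b\frac{(F_A-F_B)^2}{f_B}\,dt+3\mathbb E(|A|-b)_+^2+3\mathbb E(|B|-b)_+^2.\tag{12}$$
Weighted bounds of this type are developed for empirical measures in [19].

**Step 1: Tails and the matrix $M^\circ$.** For $0<\alpha\le1/2$, define
$$\mathcal I=\{y:\alpha<F(y)<1-\alpha\},\qquad \omega(w)=\frac{1_{\{\alpha<w<1-\alpha\}}}{\varphi(\Phi^{-1}(w))}\le\frac C\alpha.$$
Then $T'1_{\mathcal I}=\omega(F)f$. Let $T_\alpha(y)=\int_0^yT'1_{\mathcal I^c}$. Since $|T_\alpha(Y)|=(|V|-\Phi^{-1}(1-\alpha))_+$, we have $\|T_\alpha(Y)\|_m\le C_m\alpha^{1/m}$. Integration by parts in $z$ and Hölder's inequality, with $2/p+2\theta=1$, give
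$$\begin{aligned}\mathbb E[T'(Y)\xi^2;Y\notin\mathcal I]&=\mathbb E[\xi\hat\xi\,zT_\alpha(Y)]\le C\alpha^\theta,\\ \mathbb E[T'(Y)R^2;Y\notin\mathcal I]&=\mathbb E[YT_\alpha(Y)]\le C\sqrt\alpha.\end{aligned}\tag{13}$$
The choice $\alpha=1/2$ proves $M^\circ\preceq C\delta I$.

For the rest of this subsection take $\alpha=\delta^{\theta/4}$. Integration by parts also gives
$$\operatorname{tr}M^\circ=\ell-\mathbb E\big[T'(Y)\,|\mathbb E[X\mid Y]|^2\big].$$
By (13), the region $Y\notin\mathcal I$ contributes at most $C\sqrt\alpha$ to the last expectation. We have $f(y)\mathbb E[X\mid Y=y]=\mathbb E[\hat X\varphi(y/R)]$. So, by (11), the region $Y\in\mathcal I$ contributes at most
$$\frac{C\delta}\alpha\int\mathbb E\,\varphi(y/R)^2\,dy\le\frac{C\delta}\alpha.$$
This proves (a).

**Step 2: Normal scores.** Let $Y'=\langle g,X'\rangle$ for another copy $X'$, and let $\upsilon$ be an independent uniform variable on $(0,1)$. Set
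$$\tilde W=\mathbb P(Y'<Y\mid g,X),\qquad \hat W=\tilde W+\upsilon\,\mathbb P(Y'=Y\mid g,X),\qquad Z=\Phi^{-1}(\hat W).$$
Given $g$, the variable $Z$ is standard normal and comonotone with $Y$, so it attains $L(g)$. Hence $\mathbb E[XZ\mid g]$ is a subgradient of $L$ at $g$, and
$$\partial_uL=\sqrt\delta\,\mathbb E[\xi Z\mid g]\quad\text{almost everywhere.}$$

Let $G(t)=\mathbb P(V\le t\mid g)$. Lemma 1 gives
$$\mathbb E(G(t)-\Phi(t))^2\le\delta\,\Phi(t)(1-\Phi(t))\le C\delta\varphi(t).$$
Apply (12) conditionally on $g$, with $b=2\sqrt{\log(1/\delta)}$. Since $Z$ and $V$ are comonotone given $g$, we obtain
$$\|Z-V\|_2^2\le C\delta\log(1/\delta).\tag{14}$$
Thus $|\mathbb EL-\ell|=|\mathbb E[Y(Z-V)]|\le C\varepsilon$. Concentration of $L$ proves (b).

We also need
$$0\le\hat W-\tilde W\le\delta,\qquad \|\hat W-W\|_2\le C\sqrt\delta.\tag{15}$$
Almost surely, a tie occurs only when $X'=X$, and $\mu(\{X\})\le\delta$ by (11). This gives the first bound.

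For the second, write $\mathbb E(\tilde W-W)^2=\mathbb E[k_{12}k_{13}]$, where $k_{1j}=1_{\{Y_j<Y_1\}}-W_1$, and apply Lemma 2. In the independent model, $k_{1j}$ has mean zero given $(X_1,\zeta_1)$. The constant term and the terms with $\rho_{12}$ or $\rho_{13}$ therefore vanish. The term with $\rho_{23}$ equals
$$\mathbb E\big|\mathbb E[k_{12}\zeta_2\hat X_2\mid X_1,\zeta_1]\big|^2\le\delta.$$
The term $P_2$ and the remainder contribute $O(\delta)$. This proves (15).

**Step 3: Linearization.** Put $\mathcal E=Z-V-\omega(W)(\hat W-W)$. Suppose that $Y\in\mathcal I$ and $|\hat W-W|\le\delta^{1/4}$. Since $\delta^{1/4}\le\alpha/2$, Taylor's formula gives
$$|\mathcal E|\le C\alpha^{-2}\delta^{1/4}|\hat W-W|.$$
By (15), $\mathbb P(|\hat W-W|>\delta^{1/4})\le C\sqrt\delta$. The complementary event thus has probability at most $C\alpha$, and on it
$$|\mathcal E|\le|Z-V|+C\alpha^{-1}|\hat W-W|\,1_{\{|\hat W-W|>\delta^{1/4}\}}.$$
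Hölder's inequality with exponents $(p,2,1/\theta)$, together with (14) and (15), yields
$$\mathbb E|\xi\mathcal E|\le C\sqrt\delta\,\big(\alpha^{-2}\delta^{1/4}+\alpha^\theta\log(1/\delta)+\alpha^{-1}\delta^{\theta/2}\big)\le C\varepsilon^2\sqrt\delta.$$
Replacing $\hat W$ by $\tilde W$ costs at most $C\delta/\alpha$. Therefore
$$\mathbb E[\xi Z\mid g]=\mathbb E[\xi V\mid g]+\mathbb E[\xi_1\omega(W_1)k_{12}\mid g]+O_{L^1}(\varepsilon^2\sqrt\delta).\tag{16}$$

**Step 4: The two-point term.** We use Hoeffding's decomposition. Define
$$\chi(y)=\mathbb E\big[\xi\,\omega(W)(1_{\{y<Y\}}-W)\big],\qquad k^0_{12}=\xi_1\omega(W_1)k_{12}-\chi(Y_2).$$
We have $|\chi|\le C/\alpha$. The function $\chi$ is odd, because $(X,Y)$ and $(X,-Y)$ have the same law. In the independent model, $k^0_{12}$ has mean zero given either pair $(X_i,\zeta_i)$. It also changes sign almost surely under $(\zeta_1,\zeta_2)\mapsto-(\zeta_1,\zeta_2)$.

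Apply Lemma 2 to $\mathbb E(\mathbb E[k^0_{12}\mid g])^2=\mathbb E[k^0_{12}k^0_{34}]$. A term of the expansion that omits an index $s$ vanishes on integrating over $(X_s,\zeta_s)$. Every other term has the form $\rho_{ij}\rho_{kl}\zeta_1\zeta_2\zeta_3\zeta_4$ and vanishes by the sign change. Only the remainder is left, so
$$\mathbb E[k^0_{12}k^0_{34}]\le C\alpha^{-2}\sum_{i<j}\mathbb E\big[(1+\xi_1^2+\xi_3^2)|\rho_{ij}|^p\big]\le C\alpha^{-2}\delta^{p/2}.$$
Since $\alpha^{-1}\delta^{p/4}\le\varepsilon^2\sqrt\delta$, the right side of (16) equals $\mathbb E[h\mid g]+O_{L^1}(\varepsilon^2\sqrt\delta)$, where
$$h(X,z)=\xi\,T(Rz)+\chi(Rz).$$

**Step 5: The linear part.** The function $h$ is odd in $z$, and $\|h\|_2\le C/\alpha$. By Lemma 1,
$$\mathbb E[h\mid g]=\langle g,\mathbb E[hz\hat X]\rangle+O_{L^2}(\alpha^{-1}\delta^{p/4}).$$
Let $\psi(y)=\mathbb E[\xi\mid Y=y]$, so that $\chi'=-\psi T'1_{\mathcal I}$. Integration by parts gives
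$$\mathbb E[hz\hat X]=\mathbb E\big[(\xi T'(Y)+\chi'(Y))X\big]=\frac{M^\circ u}{\sqrt\delta}+\mathbb E[T'(Y)\psi(Y)X;\,Y\notin\mathcal I].$$
By Cauchy–Schwarz and (13), the last vector has inner product at most $C\sqrt\delta\,\alpha^\theta$ with every unit vector. We conclude that $\|\Delta_u\|_1\le C\varepsilon^2\delta$.

We also have $\|\Delta_u\|_2\le C$. For $q$ large in terms of $p$, interpolation gives
$$\|\Delta_u\|_{q/(q-1)}\le C(\varepsilon^2\delta)^{1-2/q}\le C\varepsilon\delta.$$
Hölder's inequality proves (c). ∎

### B. Proof for Theorem 1

We begin with four facts. First, Proposition 1 implies
$$|\mathbb E[h\,\partial_wL]|\le C\delta|w|\,\|h\|_q.\tag{17}$$

Second, a one-parameter group of rotations $O_t$ acts orthogonally on Gaussian $L^2$. Its generator $D$ is skew-adjoint, and its domain contains all Lipschitz functions and all polynomials. For $h_1,h_2$ in this domain, the pairing below is $C^2$ in $t$, and
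$$\frac{d^2}{dt^2}\mathbb E[h_1\cdot(h_2\circ O_t)]=-\mathbb E[Dh_1\cdot D(h_2\circ O_t)].\tag{18}$$

Third, call a nonzero $S\succeq0$ *flat* if $\|S\|\le\operatorname{tr}S/(40q)$. For flat $S$,
$$\|1/\sigma_S\|_{20q}\le C(\operatorname{tr}S)^{-1/2}.\tag{19}$$
Indeed, if $\operatorname{tr}S=1$, then $\mathbb Ee^{-t\sigma_S^2}=\det(I+2tS)^{-1/2}\le(1+t/(20q))^{-20q}$. Integrating against $t^{10q-1}$ proves (19).

Fourth, let $e_1,e$ be orthonormal eigenvectors of $S$ with eigenvalues $s_1=\|S\|$ and $s$. Write $\sigma=\sigma_S$ and
$$w=g_e^2-g_{e_1}^2,\qquad \bar\sigma^2=\sigma^2+\tfrac12(s_1-s)w\ge\tfrac12\sigma^2.$$
The function $\bar\sigma$ is invariant under rotations of the $(e_1,e)$-plane. With $D=g_e\partial_{e_1}-g_{e_1}\partial_e$, this gives $w/\bar\sigma=D(g_{e_1}g_e/\bar\sigma)$, and hence
$$\frac w\sigma=D\Big(\frac{g_{e_1}g_e}{\bar\sigma}\Big)+\frac{s_1-s}2\cdot\frac{w^2}{\sigma\bar\sigma(\sigma+\bar\sigma)}.\tag{20}$$

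**Lemma 3.** *Let $S$ be a positive definite $k\times k$ matrix with $\operatorname{tr}S\asymp1$ whose eigenvalues differ by at most $C\delta$. Let $a\sim\mathcal N(0,I_k)$ and $\sigma=\sigma_S(a)$. Then $\|S\|\le C(\delta+1/k)$. Either $S$ is flat, or $k\le C$ and $S\succeq cI$. In both cases $\|\langle b,a\rangle/\sigma\|_{10q}\le C|b|$ for all $b$. The matrix $J=\mathbb E[aa^T/\sigma]$ commutes with $S$, and $J=\bar JI+O(\delta)$ for a scalar $\bar J\asymp1$.*

*Proof.* The bound on $\|S\|$ and the dichotomy follow from the hypotheses. The moment bound follows from (19) or from $S\succeq cI$. By symmetry, $J$ is diagonal in an eigenbasis of $S$. Its diagonal entries lie between $(2/\pi)/\mathbb E\sigma$ and $C$. Taking expectations in (20) and using the moment bound shows that they differ by $O(\delta)$. ∎

Now let $\Theta$ be a local minimizer. Put $S=\Theta\Theta^T$ and $\sigma=\sigma_S$. Let $U$ be the range of $\Theta$, let $k=\dim U$, and let $s_1\ge\dots\ge s_k$ be the positive eigenvalues of $S$. By (6), $\Theta\ne0$. The loss is thus differentiable at $\Theta$, and stationarity reads
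$$\mathbb E[Lg_vg_b/\sigma]=\langle v,b\rangle\qquad(v\in\mathbb R^d,\ b\in U).\tag{21}$$
In particular,
$$\operatorname{tr}S=\mathbb E[L\sigma]=\ell\,\mathbb E\sigma+O(\varepsilon\sqrt{\operatorname{tr}S}).$$
Since $\mathbb E\sigma\asymp\sqrt{\operatorname{tr}S}$, we obtain $\operatorname{tr}S\asymp1$.

**Step 1: The eigenvalues are close together.** In the setting of (20), we claim that
$$\mathbb E[Lg_e^2/\sigma]\le1\quad\Longrightarrow\quad s_1-s\le C\delta.\tag{22}$$
Indeed, the hypothesis and (21) give $\mathbb E[Lw/\sigma]\le0$. Multiplying (20) by $L$ and integrating by parts, we get
$$\frac{s_1-s}2\,\mathbb E\frac{Lw^2}{\sigma\bar\sigma(\sigma+\bar\sigma)}\le\mathbb E\Big[DL\cdot\frac{g_{e_1}g_e}{\bar\sigma}\Big].$$
Either $S$ is flat or $s_1\ge c$, so $\|g_{e_1}/\bar\sigma\|_{10q}\le C$. The right side is therefore at most $C\delta$ by (17). With probability at least $1/2$ we have $L\ge\ell/2$, $|w|\ge c$ and $\sigma,\bar\sigma\le C$. Hence the expectation on the left is at least $c$, which proves (22).

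By (21) and (22), $s_1-s_k\le C\delta$. Lemma 3 thus applies to $S_U$, and we regard $J$ as an operator on $U$.

**Step 2: The covariance on $U$.** We show that, for some scalar $\beta$,
$$S_U=M_U+\beta I+O\big(\varepsilon(\delta+1/k)\big),\qquad \operatorname{tr}S=b_k\ell^2+O(\varepsilon).\tag{23}$$

Suppose first that $k\le\delta^{-1/2}$. Then $\delta\le\varepsilon/k$, so the first claim follows from Step 1 and $\|M\|\le C\delta$. Also $\mathbb E\sigma=\sqrt{b_k\operatorname{tr}S}\,(1+O(k\delta))$, which gives the second.

Suppose next that $k>\delta^{-1/2}$. Then $S$ is flat, $b_k=1+O(\varepsilon)$, and $\sigma$ is $C\delta^{1/4}$-Lipschitz. It follows that $\operatorname{tr}S=\ell^2+O(\varepsilon)$ and $\|\sigma-\ell\|_m\le C_m\varepsilon$. For all $v,b\in\mathbb R^d$, integration by parts gives
$$\mathbb E\frac{Lg_vg_b}\sigma=\langle v,b\rangle\,\mathbb E\frac L\sigma+\mathbb E\frac{g_b\,\partial_vL}\sigma-\mathbb E\frac{Lg_bg_{Sv}}{\sigma^3}.$$
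Put $\beta=\ell^2(\mathbb E[L/\sigma]-1)$. Proposition 1 and (19) turn this identity into
$$\ell^2\big(\mathbb E[Lgg^T/\sigma]-I\big)=M+\beta I-S+O\big(\varepsilon(\delta+1/k)\big).\tag{24}$$
The left side vanishes on $U$ by (21), so (23) follows.

Taking traces in (23) gives
$$\beta=\frac{b_k\operatorname{tr}M-\operatorname{tr}M_U}k+O\big(\varepsilon(\delta+1/k)\big).$$
Since $(1-b_k)\|M\|\le C\delta/k$, we obtain
$$S_U=b_k\Big(M_U+\frac{\operatorname{tr}M_{U^\perp}}kI\Big)+O\big(\varepsilon(\delta+1/k)\big).\tag{25}$$
If $k=d$, this proves the theorem. From now on let $v$ be any unit vector orthogonal to $U$.

**Step 3: $U$ is almost invariant.** For $b\in U$, integrate by parts in direction $v$ in (21) and use (9):
$$0=\mathbb E[\partial_vL\cdot g_b/\sigma]=v^TM^\circ Jb+O(\varepsilon\delta|b|).$$
Since $J\succeq cI$, the orthogonal projection $P_U$ onto $U$ satisfies
$$\|(I-P_U)MP_U\|\le C\varepsilon\delta.\tag{26}$$

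**Step 4: $U$ contains the leading directions.** Take a unit vector $b\in U$ and rotate $\Theta$ in the $(b,v)$-plane. The generator is $D=g_v\partial_b-g_b\partial_v$, and $D\sigma=g_vg_{Sb}/\sigma$. Local minimality and (18) give $\mathbb E[DL\cdot D\sigma]\ge0$. By (9) and the independence of the components of $g$ in $U$ and $U^\perp$, this becomes
$$(v^TMv)\,b^TJSb\le b^TMJSb+C\varepsilon\delta|Sb|.$$

If $s_k\ge s_1/2$, choose for $b$ a bottom eigenvector of $M_U$. Then $b^TMJSb=\lambda_k(M_U)\,b^TJSb$ and $b^TJSb\ge c|Sb|$.

If $s_k<s_1/2$, Step 1 gives $s_1\le C\delta$, and hence $1/k\le C\delta$. Choose for $b$ a bottom eigenvector of $S_U$, which is also an eigenvector of $J$. Then $v^TMv\le b^TMb+C\varepsilon\delta$, while (23) gives $b^TMb\le\lambda_k(M_U)+C\varepsilon\delta$.

In both cases,
$$\lambda_1(M_{U^\perp})\le\lambda_k(M_U)+C\varepsilon\delta.\tag{27}$$

**Step 5: Conclusion.** Suppose that $k=r$. Take $P=P_U$ and
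$$M'=PMP+(I-P)M(I-P)+C\varepsilon\delta P.$$
By (26) and (27), $M'$ has the required properties. Weyl's inequality gives $\operatorname{tr}M_{U^\perp}/r=\tau_r+O(\varepsilon\delta)$, so (25) proves (7).

Suppose that $k<r$. Choose a unit vector $y$ with $\Theta y=0$. The perturbation $\Theta+tvy^T$ changes $S$ to $S+t^2vv^T$. Local minimality and monotone convergence as $t\to0$ give $\mathbb E[Lg_v^2/\sigma]\le1$.

Now (22), with $e=v$ and $s=0$, gives $s_1\le C\delta$. Thus $1/k\le C\delta$, and (24) applies. Evaluating it at $(v,v)$ gives
$$v^TMv+\frac{\operatorname{tr}M_{U^\perp}}k\le C\varepsilon\delta.$$
Both terms on the left are nonnegative. By (25) and (26), the matrices $S$ and $M':=P_UMP_U$ are therefore both $M+O(\varepsilon\delta)$. Also $\tau_r\le\operatorname{tr}M_{U^\perp}/k\le C\varepsilon\delta$ and $b_r=1+O(\delta)$. Any rank-$r$ orthogonal projection $P$ whose range contains $U$ now satisfies the theorem. ∎

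### C. Proof for Theorem 2

Write $\lambda_r-\lambda_{r+1}=\gamma\delta$, and put $\eta=\varepsilon/\gamma$ and $s=\delta+1/r$. Then $\gamma\le C$, and (8) gives $\eta\le\gamma^2/C_1^3$.

Let $\Theta_0,\Theta_1$ be local minimizers. Both have rank $r$, since otherwise Step 5 above would give $\lambda_r\le C\varepsilon\delta$. By Theorem 1 and the Davis–Kahan theorem [21], the projections onto their ranges are within $C\eta$ of the leading rank-$r$ spectral projection of $M$.

**Step 1: A connecting curve.** Let $\alpha_j\in[0,C\eta]$ be the principal angles between the two ranges. There is an orthonormal basis $(e_j)$ of the first range such that
$$e_j(t)=e_j\cos(\alpha_jt)+v_j\sin(\alpha_jt)$$
is an orthonormal basis of the second range at $t=1$. The vectors $v_j$ with $\alpha_j>0$ are orthonormal and orthogonal to the first range.

Let $V_t$ have columns $e_j(t)$. Put $\Lambda=\operatorname{diag}(\alpha_j^2)$, $x=(\operatorname{tr}\Lambda)^{1/2}$ and $M_t=V_t^TMV_t$. Then $V_t^T\dot V_t=0$, $\dot V_t^T\dot V_t=\Lambda$ and $\ddot V_t=-V_t\Lambda$. The range of $V_t$ stays within $C\eta$ of the leading eigenspace, so
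$$M_t\succeq(\lambda_r-C\eta\delta)I,\qquad \dot V_t^TM\dot V_t\preceq(\lambda_{r+1}+C\eta\delta)\Lambda,\qquad |V_t^TM\dot e_j|\le C\eta\delta\alpha_j.\tag{28}$$

Write $\Theta_i\Theta_i^T=V_iS_iV_i^T$ for $i=0,1$. Put $H=S_1-S_0$ and $S_t=S_0+tH$. Each $S_t$ satisfies the hypotheses of Lemma 3. We have
$$\lambda_r+\tau_r\ge\max\big(\gamma\delta,\ \operatorname{tr}M/r-\lambda_1\big)\ge c\gamma s.$$
Hence (7) gives
$$S_t=b_r(M_t+\tau_rI)+O(\eta s),\qquad M_t+\tau_rI\succeq c\gamma sI.\tag{29}$$

Define $\Gamma(t,t')=\mathbb E[L(g)\,\sigma_{S_{t'}}(V_t^Tg)]$. This function is $C^2$ by (18), because $\sigma_{S_{t'}}$ depends smoothly on $t'$ in the Lipschitz norm. The loss along the curve $V_tS_t^{1/2}$ is
$$1+\operatorname{tr}S_t-2\Gamma(t,t),$$
and its derivative vanishes at $t=0$ and $t=1$.

We bound the second derivatives of $\Gamma$ at $(t,t)$. Write $a=V_t^Tg$, $S=S_t$, $\sigma=\sigma_S(a)$ and $y=\|a^THa\|_2\ge\|H\|_F$. For Lipschitz $h$ on $\mathbb R^r$, integration by parts in the directions $\dot e_j$, along which $a$ is constant, gives
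$$\frac d{dt}\mathbb E[L\,h(V_t^Tg)]=\sum_j\mathbb E[\partial_{\dot e_j}L\cdot\partial_jh(a)].\tag{30}$$

**Step 2: The derivative in $t'$.** By the Paley–Zygmund inequality, $|a^THa|\ge y/2$ with probability bounded below by an absolute constant. Intersecting with the event $\{L\ge\ell/2,\ \sigma\le C\}$ gives
$$\Gamma_{t't'}=-\tfrac14\,\mathbb E[L(a^THa)^2/\sigma^3]\le-cy^2.\tag{31}$$

**Step 3: The mixed derivative.** Use (30) with $h(a)=a^THa/(2\sigma)$. Then
$$\partial_jh=\frac{(Ha)_j}\sigma-\frac{(a^THa)(Sa)_j}{2\sigma^3}.$$
In either case of Lemma 3,
$$\sum_j\|\partial_jh\|_q^2\le C\big(\|H\|_F^2+y^2\|S\|_F^2\big)\le Cy^2.$$
By (9) and the last bound in (28), the $j$-th term of (30) is at most $C\eta\delta\alpha_j\|\partial_jh\|_q$ in absolute value. Therefore
$$|\Gamma_{tt'}|\le C\eta\delta\,xy.\tag{32}$$

**Step 4: The derivative in $t$.** Split $L=\frac12g^TM^\circ g+\tilde L$, so that $\partial_w\tilde L=\Delta_w$. With $S$ held fixed, the quadratic part contributes a constant plus $\operatorname{tr}(M_tB)/(2\ell)$ to $\Gamma$, where
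$$B=\mathbb E[(aa^T-I)\sigma]=JS.$$
Its second derivative is
$$\ell^{-1}\big(\operatorname{tr}(\dot V_t^TM\dot V_tB)-\operatorname{tr}(\Lambda M_tB)\big).$$
By Lemma 3 and (29), $B=B'+O(\eta s)$, where $B'=\bar Jb_r(M_t+\tau_rI)\succeq c\gamma sI$ commutes with $M_t$. So (28) bounds this second derivative by
$$-c\gamma\delta\operatorname{tr}(\Lambda B')+C\eta\delta sx^2\le-c\gamma^2\delta sx^2,$$
once $C_1$ is large.

We claim that $\tilde L$ contributes $O(\varepsilon\delta sx^2)$. Suppose first that $S$ is flat. Put $\zeta=\dot V_t^Tg\sim\mathcal N(0,\Lambda)$, which is independent of $a$. Apply (30) to $\tilde L$ and differentiate again, as (19) permits. The result is
$$\sum_j\mathbb E[\Delta_{\ddot e_j}\partial_j\sigma]+\sum_j\mathbb E[\Delta_{\dot e_j}h_j],\qquad h_j=\frac{(S\zeta)_j}\sigma-\frac{(Sa)_j\langle Sa,\zeta\rangle}{\sigma^3}.$$
Here $|\ddot e_j|=\alpha_j^2$ and $\|\partial_j\sigma\|_q\le Cs$. Moreover,
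$$\sum_j\|h_j\|_q^2\le C(1+\|S\|_F^2)\operatorname{tr}(S\Lambda S)\le Cs^2x^2.$$
Thus (9) proves the claim in this case.

If $S$ is not flat, then $r\le C$ and $s\ge c$. Apply (18) with $D=\sum_j\alpha_j(g_{v_j}\partial_{e_j}-g_{e_j}\partial_{v_j})$. Since $\|D\sigma\|_{2q}\le Cx$, (9) bounds the contribution by $C\varepsilon\delta x\sum_j\alpha_j\le C\varepsilon\delta sx^2$. The claim follows, and
$$\Gamma_{tt}\le-c\gamma^2\delta sx^2.\tag{33}$$

**Step 5: Conclusion.** Since $s\ge\delta$, the bounds (31)–(33) give
$$\frac{d^2}{dt^2}\Gamma(t,t)\le-cy^2+C\eta\delta xy-c\gamma^2\delta^2x^2.$$
For large $C_1$, the right side is negative unless $x=y=0$. The loss would then be strictly convex along the curve, and could not have zero derivative at both ends. Hence $x=y=0$, which means $\Theta_0\Theta_0^T=\Theta_1\Theta_1^T$. Finally, (6) is coercive, so a global minimizer exists and has this same covariance. ∎

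### D. Proof for Theorem 3

We need a second-order Gaussian approximation in $W_2$, in the spirit of [13], [14]. It is proved in Appendix B.

**Lemma 4.** *Under Assumption 2, $\mathcal D(\mu,\mathcal N(0,K))\le C\delta^{p/2}\log(1/\delta)\le C\varepsilon^2\delta$.*

Let $a=P_Ug$ and $\vartheta=a/|a|$. The orthogonal projection of Gaussian $L^2$ onto the positively homogeneous functions of degree one in $a$ is
$$\Pi h=\frac{|a|}r\,\mathbb E\big[\,|a|h\mid\vartheta\,\big].$$
Put $w=g^TKg-1$ and $v=r\,\vartheta^TK\vartheta-\operatorname{tr}K_U$. Both are centered and at least $-1$, and their $L^m$ norms are at most $C_m\|K\|_F\le C_m\sqrt\delta$. The standard deviation of $(\nu_U)_g$ is
$$\sigma_U=\sqrt{b_r/r}\,|a|\sqrt{1+v},$$
and $\sigma_K=\sqrt{1+w}$. Using $\mathbb E|a|^3=(r+1)\mathbb E|a|$, we compute
$$\Pi\big(1+\tfrac w2\big)=\sqrt{b_r/r}\,|a|\big(1+\tfrac v2+\tfrac12\vartheta^TK\vartheta\big).$$
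Since $|\sqrt{1+t}-1-t/2|\le t^2/2$ for $t\ge-1$, it follows that
$$\Pi\sigma_K=\sqrt{b_r/r}\,|a|\big(1+\tfrac v2\big)+O_{L^2}(\delta)=\sigma_U+O_{L^2}(\delta).\tag{34}$$

**Step 1: The best law on $U$.** Let $Q_\nu(g,t)$ be the quantile function of $\nu_g$. Then $\mathcal D(\mu,\nu)=\|Q_\mu-Q_\nu\|_2^2$, where $t$ is uniform on $(0,1)$. Let $\Pi$ act on the variable $g$. If $\nu$ is supported on $U$, then $\Pi Q_\nu=Q_\nu$. By Lemma 4 and (34),
$$\|\Pi Q_\mu-Q_{\nu_U}\|_2^2\le C\varepsilon^2\delta.$$
Pythagoras' theorem now gives
$$\begin{aligned}\mathcal D(\mu,\nu)-\mathcal D(\mu,\nu_U)&=\|\Pi Q_\mu-Q_\nu\|_2^2-\|\Pi Q_\mu-Q_{\nu_U}\|_2^2\\&\ge\tfrac12\mathcal D(\nu,\nu_U)-C\varepsilon^2\delta.\end{aligned}\tag{35}$$

**Step 2: The loss of $\nu_U$.** By (6),
$$\mathcal D(\mu,\nu_U)=\|\sigma_K-\sigma_U\|_2^2+2\,\mathbb E[(\sigma_K-L)\sigma_U].$$
We have $0\le L\le\sigma_K$, and Lemma 4 says that $\mathbb E[(\sigma_K-L)\sigma_K]\le C\varepsilon^2\delta$. Also $\sigma_U\le2\sigma_K/\varepsilon$ outside an event of probability $O(\delta^4)$. The last term above is therefore $O(\varepsilon\delta)$. With (34), this gives
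$$\mathcal D(\mu,\nu_U)=1-\|\Pi\sigma_K\|_2^2+O(\varepsilon\delta).$$

Split $\Pi\sigma_K$ into a multiple of $|a|$ and a part orthogonal to $|a|$. Let $K^0=K_U-(\operatorname{tr}K_U/r)I$. Then $\mathbb Ev^2=\frac{2r}{r+2}\|K^0\|_F^2$ and $\|K^0\|_F^2\le r\delta^2$. By (34), the orthogonal part has squared norm
$$\tfrac{b_r}2\|K^0\|_F^2+O(\delta^{3/2}).$$

For the other part, put $\varrho=\sigma_K-1-w/2$, so that $\nabla\varrho=(\sigma_K^{-1}-1)Kg$. The Poincaré inequality and (19) give
$$\operatorname{Var}\big(\mathbb E[\varrho\mid a]\big)\le\mathbb E|P_U\nabla\varrho|^2\le Cr\delta^3.$$
We also have $\operatorname{Var}|a|\le1$ and $\mathbb E[w\cdot|a|]=(\operatorname{tr}K_U/r)\,\mathbb E|a|$. With $m=\mathbb E\sigma_K=1+O(\delta)$, the multiple of $|a|$ therefore has squared norm
$$\frac1r\big(\mathbb E[\sigma_K\cdot|a|]\big)^2=b_r\Big(m^2+\frac{\operatorname{tr}K_U}r\Big)+O(\delta^{3/2}).$$
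Combining the two parts, we find a number $A_r$ independent of $U$ such that
$$\mathcal D(\mu,\nu_U)=A_r+\frac{b_r}2\Big(\frac{(1-\operatorname{tr}K_U)^2}r-\|K_U\|_F^2\Big)+O(\varepsilon\delta).\tag{36}$$

**Step 3: Comparison with $U^*$.** Let $d_i=\lambda_i-\lambda_i(K_U)\ge0$. Then $1-\operatorname{tr}K_U=r\tau_r+\sum_id_i$ and $\lambda_i^2-\lambda_i(K_U)^2\ge\lambda_id_i$. The expression in parentheses in (36) thus exceeds its value at $U^*$ by at least $\sum_i(\lambda_i+\tau_r)d_i$. Since $b_r\ge1/2$, combining (35) and (36) proves (10). ∎

## V. Conclusion

The link between WGANs and PCA extends to high-dimensional non-Gaussian data once the loss is sliced. With a linear generator, every local solution is close to the closed form (7), and an eigengap excludes spurious local minima. For data with concentrated norm, non-linear generators of the same output rank give essentially the same solution. These results concern the quadratic population loss. The exponent in $\varepsilon$ is small, and we have not determined the optimal rate.

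## Appendix A. Proof of Corollary 1

We use the notation of Sec. IV-A. If $t=0$, then $M=K$, so assume $t>0$. Optimality of the monotone coupling gives $\|V-Y\|_2\le\|z-Y\|_2=t$. Hence $1-t^2/2\le\ell\le1$ and $\|V-z\|_2\le2t$. Both $V$ and $z$ are standard normal, so interpolation gives $\|V-z\|_{1/\theta}\le Ct^\theta$. Therefore
$$\mathbb E[T'(Y)\xi^2]=\mathbb E[\xi\hat\xi zV]=\mathbb E[\xi\hat\xi]+O(t^\theta)=\mathbb E\xi^2+O(t^\theta).$$
In the last step we split on the event $\{|R-1|>\sqrt t\}$, which has probability at most $t$, and use Hölder's inequality on it.

It remains to bound $\mathbb E[T'(Y)\psi(Y)^2]$. Take $\alpha=t$. By (13), the region $Y\notin\mathcal I$ contributes $O(t^\theta)$. Let $\varphi_R$ be the density of $\mathcal N(0,R^2)$. Since $\mathbb E\xi=0$, we have $f\psi=\mathbb E[\xi(\varphi_R-\varphi)]$. Moreover,
$$\|\varphi_R-\varphi\|_{L^2(dy)}\le C|R-1|(1+R^{-1/2}),\qquad |\xi|R^{-1/2}=(\xi\hat\xi)^{1/2}.$$
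Minkowski's inequality and Cauchy–Schwarz give $\|f\psi\|_{L^2(dy)}\le Ct$. The region $Y\in\mathcal I$ therefore contributes at most $Ct^2/\alpha=Ct$. Thus $u^TMu=u^TKu+O(\delta t^\theta)$ for every unit $u$.

Under Assumption 2, $t^\theta\le C\varepsilon$ and $\operatorname{tr}M=1+O(\varepsilon)$. Replacing $M$ by $K$ then changes each eigenvalue by $O(\varepsilon\delta)$, and changes $\tau_r$ by $O(\varepsilon(\delta+1/r))$. These errors are absorbed in Theorems 1 and 2. ∎

## Appendix B. Proof of Lemma 4

Let $b=2\sqrt{\log(1/\delta)}$. Set $R^\circ=R$ if $|R-1|\le b^{-2}$, and $R^\circ=1$ otherwise. Put $X^\circ=R^\circ\hat X$. Assumption 2 gives
$$|\mathbb EX^\circ|^2\le\mathbb E|X-X^\circ|^2\le Cb^2\delta^{p/2}.\tag{37}$$
Let $Y^\circ=\langle g,X^\circ\rangle$ and $s=\mathbb E[(Y^\circ)^2\mid g]^{1/2}$. Then $\mathbb E(s-\sigma_K)^2\le\mathbb E|X-X^\circ|^2$. It therefore suffices to bound the mean squared $W_2$ distance between $\mathcal N(0,s^2)$ and the conditional law of $Y^\circ$ given $g$.

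The variable $s^2$ is a Gaussian quadratic form with $\|s^2-1\|_m\le C_m\sqrt\delta$ for all $m$. Hence the event $\{|s-1|>b^{-2}\}$ contributes $O(\delta^2)$. On its complement we apply (12). The two clipping terms have mean $O(\delta^2)$, and the density of $\mathcal N(0,s^2)$ is comparable to $\varphi$ on $[-b,b]$.

For $|t|\le b$, let $G(t)=\mathbb P(Y^\circ\le t\mid g)$ and
$$h_t(y)=1_{\{y\le t\}}-\Phi(t)+\varphi(t)y+\tfrac12t\varphi(t)(y^2-1).$$
When $|s-1|\le b^{-2}$, Taylor's formula in $s^2$ gives
$$G(t)-\Phi(t/s)=\mathbb E[h_t(Y^\circ)\mid g]-\varphi(t)\langle g,\mathbb EX^\circ\rangle+O\big(b^3\varphi(t)(s-1)^2\big).\tag{38}$$
The first three Hermite coefficients of $z\mapsto h_t(R^\circ z)$ are
$$\begin{aligned}
a_0&=\Phi(t/R^\circ)-\Phi(t)+\tfrac12t\varphi(t)\big((R^\circ)^2-1\big),\\
a_1&=R^\circ\varphi(t)-\varphi(t/R^\circ),\\
a_2&=2^{-1/2}\big((R^\circ)^2t\varphi(t)-(t/R^\circ)\varphi(t/R^\circ)\big).
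\end{aligned}$$
Since $|R^\circ-1|\le b^{-2}$, Taylor's formula gives
$$|a_0|\le Cb^3\varphi(t)(R^\circ-1)^2,\qquad |a_1|+|a_2|\le Cb^3\varphi(t)|R^\circ-1|.$$
The remaining coefficients come from the indicator alone, so
$$\sum_{k\ge3}a_k^2\le\Phi(t/R^\circ)\big(1-\Phi(t/R^\circ)\big)\le C\varphi(t).$$
Lemma 1 and $\mathbb E(R^\circ-1)^2\le C\delta$ now yield
$$\mathbb E\big(\mathbb E[h_t(Y^\circ)\mid g]\big)^2\le Cb^6\delta^2\varphi(t)^2+C\delta^{p/2}\varphi(t).$$
Square (38), divide by $\varphi(t)$, integrate over $[-b,b]$ and take the expectation on $\{|s-1|\le b^{-2}\}$. By (37), the result is at most
$$C\big(b^6\delta^2+b^2\delta^{p/2}\big)\le C\delta^{p/2}\log(1/\delta).\qquad∎$$
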